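\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[left=1.2in,right=1.2in,top=1in,bottom=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\le{\leqslant}
\def\ge{\geqslant}
\def\F{\mathbb{F}}
\def\T{\mathsf{T}}
\def\X{\mathsf{X}}
\def\Y{\mathsf{Y}}
\def\calA{\mathcal{A}}
\def\calB{\mathcal{B}}
\def\calC{\mathcal{C}}
\def\calL{\mathcal{L}}
\def\calS{\mathcal{S}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\best}{top}

\begin{document}
\title[]{Envy-free division of multi-layered cakes among linearly many agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multi-layered cake consists of $m$ resources that are available over the same period of time. It is to be shared among $n$ agents, none of whom can use two resources at once. Hosseini et al.\ (IJCAI, 2020) asked whether the whole cake can always be divided without envy so that every agent gets at most one interval of each layer. The condition $n\ge m$ is necessary, and Igarashi and Meunier showed that it is sufficient when $n$ is a prime power. We prove that for continuous monotone valuations, which include the nonnegative additive ones, such a division exists for \emph{every} $n\ge\max\{1000\,m,\;2.1\cdot10^6\}$. The necessary condition is thus sufficient up to a constant factor, whatever the prime factorization of $n$. Moreover, each agent receives at most two intervals in total, and the valuation of one agent need not be known. The proof counts solutions modulo a prime slightly smaller than $n$, on a cycle of divisions that we obtain from the Koszul complex and the Frobenius identity.

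We derive two consequences for $n\ge2.1\cdot10^6$ agents with monotone valuations. If the valuations are continuous, an ordinary cake has an envy-free division in which every agent gets at most two intervals, of total length $O(1/n)$. Indivisible goods that come in categories of size at most $n/1000$ have an allocation that is envy-free up to four goods and gives nobody two goods of the same category.
\end{abstract}

\maketitle

\section{Introduction}

A laboratory with $m$ instruments and $n$ researchers has to draw up its timetable for one day. Every instrument must be attended at all times, and nobody can attend two of them at once. Since setting up is costly, nobody should return to an instrument after leaving it. All researchers like to have more time, but they disagree on which instruments and which hours are the most useful. Is there a timetable in which nobody would rather have the day of a colleague?

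With a single instrument, this is the classical problem of cutting a cake into $n$ intervals in an \emph{envy-free} way, and the answer is positive for every $n$ \cite{Stromquist,Su,Woodall}. The general problem was introduced by Hosseini, Igarashi, and Searns \cite{HIS} under the name of multi-layered cake cutting. Each instrument is a \emph{layer}. A division is \emph{feasible} if no agent holds two layers at the same time, and \emph{contiguous} if every agent holds at most one interval of each layer. Since the whole cake has to be allocated, feasibility forces $n\ge m$. For additive valuations, Hosseini et al.\ obtained envy-free, feasible, and contiguous divisions in some cases with two layers and at most three agents, and left the general case open.

Igarashi and Meunier \cite{IM} answered the question positively when $n\ge m$ is a prime power. Their proof uses a Borsuk--Ulam-type theorem of Volovikov \cite{Volovikov}, which fails for all other values of $n$. It applies to arbitrary closed preferences, and at that level of generality the restriction to prime powers is unavoidable, already for one layer \cite{AKdegree}. For natural valuations, they left open whether the arithmetic of $n$ matters.

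We show that it does not matter once $n$ is at least a constant times $m$. Theorem~\ref{thm:main} states that, for continuous monotone valuations, an envy-free, feasible, and contiguous division exists whenever
\[
n\ge\max\{1000\,m,\;n_0\},\qquad\text{where } n_0=2.1\cdot10^6 .
\]
This answers the question of Hosseini et al.\ up to a constant factor in the number of agents. The divisions we obtain are also very simple. There is a time of the day, say noon, such that every agent gets either at most one interval, or one interval in the morning and one in the afternoon. In the divisions of \cite{IM}, an agent may have to visit all $m$ layers. As in \cite{IM}, the division does not depend on the valuation of one \emph{birthday agent}, who may pick her piece first. On the other hand, the theorem of \cite{IM} also covers groups of agents and non-monotone preferences, which ours does not. We leave open the values $m\le n<\max\{1000\,m,n_0\}$ that are not prime powers.

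The proof writes $n=p+r$, where $p$ is a prime and $r$ is small, and treats $p$ of the pieces symmetrically. Each of the other $r$ pieces is tied to a part of the cake that some agent is sure to like best. To find such parts, we restrict the shapes that a piece may take, and this rules out the configuration space of \cite{IM}. Our main tool replaces it: it is a Sperner-type lemma modulo $p$ (Lemma~\ref{lem:cycle}), which we derive from the identity $w^p-v^p=(w-v)^p$ and the exactness of the Koszul complex.

Section~\ref{sec:consequences} gives two applications, both for $n\ge n_0$ agents with monotone valuations. One concerns an ordinary cake whose pieces must be short (with continuous valuations), and the other concerns indivisible goods under category constraints.

\smallskip
\noindent
{\bf Related work}
For additive valuations, proportional divisions of a multi-layered cake that are feasible and contiguous exist for all $n\ge m$ \cite{IM}; see \cite{HIS,Sanpui} for protocols in special cases. If contiguity is dropped, envy-free feasible divisions exist for additive valuations with continuous densities \cite{HIS}.

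Arguments modulo a prime have been used to obtain envy-free divisions for agents who may prefer an empty piece, by Meunier and Zerbib \cite{MZ} and by Avvakumov and Karasev \cite{AKdegree}. Joji\'c, Panina, and \v{Z}ivaljevi\'c \cite{JPZ} brought Volovikov's theorem into the subject and used it to impose constraints on the pieces. These results need a prime or a prime-power number of agents. When all agents have the same valuation, one can pass to arbitrary $n$ by treating one prime factor at a time \cite{AAK,AKsegment,Cookson}.

The idea of descending to a nearby prime power appears in recent work of Kawase, Roy, and Sanpui \cite{KRS} on envy-free divisions of an ordinary cake into pieces of equal length. They remove the surplus agents by means of pieces on whose value everybody agrees. This uses additivity and leads to $O(n^{1.525})$ cuts, with pieces that are not contiguous.

We use two further known ideas. The first is the averaging of the demands of the agents, due to Gale \cite{Gale} and applied to birthday divisions by Asada et al.\ \cite{Asada}. The second is to choose cuts so that a family of unions of intervals is evenly spread, and then to extract disjoint members. It comes from the study of $d$-intervals \cite{Kaiser} and was used for fair division by Nyman, Su, and Zerbib \cite{NSZ}.

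\section{Model}\label{sec:model}

We use the valuation model of \cite{IM}. There are $n$ agents and an \emph{$m$-layered cake}, which is a disjoint union of $m$ copies of $[0,1]$, the \emph{layers}. By an \emph{interval} of the cake we mean a closed subinterval of positive length of one layer. A \emph{layered piece}, or simply a \emph{piece}, is a finite and possibly empty union of intervals. Its total length is denoted by $\len(\calL)$. We identify sets that differ in finitely many points. A piece is \emph{contiguous} if it has at most one interval in each layer, and \emph{non-overlapping} if its parts in any two layers, seen as subsets of $[0,1]$, have disjoint interiors.

A \emph{multi-division} is a tuple $\calA=(\calA_1,\dots,\calA_n)$ of pieces that have disjoint interiors and cover the cake. It is \emph{contiguous} if all its pieces are contiguous, and \emph{feasible} if all its pieces are non-overlapping.

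Agent $i$ has a \emph{valuation} $v_i$, which assigns a real number to every piece. It is
\begin{itemize}
\item \emph{monotone} if $v_i(\calL)\le v_i(\calL')$ whenever $\calL\subseteq\calL'$;
\item \emph{continuous} if it is continuous for the pseudo-metric $\len(\calL\triangle\calL')$.
\end{itemize}
The additive valuations of \cite{HIS}, which are given by nonnegative integrable densities, have both properties. A multi-division is \emph{envy-free} if there is a bijection $\pi\colon[n]\to[n]$ with $v_i(\calA_{\pi(i)})\ge v_i(\calA_j)$ for all $i,j\in[n]$.

A time $\theta\in[0,1]$ cuts each layer into an \emph{early half-layer} $[0,\theta]$ and a \emph{late half-layer} $[\theta,1]$. A piece is \emph{$\theta$-simple} if it is empty, or an interval, or the union of two intervals of distinct layers, one lying in an early half-layer and the other in a late one. A multi-division is \emph{simple} if its pieces are $\theta$-simple for a common $\theta$; see Figure~\ref{fig:simple}. Simple multi-divisions are feasible and contiguous.

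\begin{figure}[htb]
\centering
\begin{tikzpicture}[xscale=0.8,yscale=0.55]
\draw[thick,fill=red!30] (0,2) rectangle (2,3);    \node at (1,2.5) {$1$};
\draw[thick] (2,2) rectangle (5,3);                \node at (3.2,2.5) {$2$};
\draw[thick,fill=blue!30] (5,2) rectangle (8,3);   \node at (6.5,2.5) {$3$};
\draw[thick,fill=blue!30] (0,1) rectangle (4,2);   \node at (2,1.5) {$3$};
\draw[thick,fill=green!30] (4,1) rectangle (6,2);  \node at (5,1.5) {$4$};
\draw[thick] (6,1) rectangle (8,2);                \node at (7,1.5) {$5$};
\draw[thick,fill=green!30] (0,0) rectangle (1.5,1);\node at (0.75,0.5) {$4$};
\draw[thick] (1.5,0) rectangle (4,1);              \node at (2.75,0.5) {$6$};
\draw[thick,fill=red!30] (4,0) rectangle (8,1);    \node at (6,0.5) {$1$};
\draw[dashed] (4,-0.3) -- (4,3.3);                 \node at (4,3.7) {$\theta$};
\end{tikzpicture}
\caption{A simple multi-division of a three-layered cake into six pieces.}
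\label{fig:simple}
\end{figure}

For a finite set $I$, we write $\Delta^I$ for the simplex of probability vectors indexed by $I$. For $y\in\Delta^I$ and $J\subseteq I$, we set $y(J)=\sum_{j\in J}y_j$. We assume familiarity with chain complexes, the degree of a map, and acyclic carriers; see \cite{Munkres}.

\section{Envy-free division using two intervals per agent}\label{sec:main}

Our main result is the following. Agent $n$ is the birthday agent, and $n_0=2.1\cdot10^6$.

\begin{theorem}\label{thm:main}
Consider an $m$-layered cake and $n\ge\max\{1000\,m,n_0\}$ agents, of whom the first $n-1$ have continuous monotone valuations. Then there exists a simple multi-division $\calA$ with the following property: for every $j^*\in[n]$, there is a bijection $\pi_{j^*}\colon[n]\to[n]$ such that
\begin{itemize}
\item $\pi_{j^*}(n)=j^*$, and
\item $v_i(\calA_{\pi_{j^*}(i)})\ge v_i(\calA_j)$ for all $i\in[n-1]$ and $j\in[n]$.
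\end{itemize}
In particular, there is an envy-free, feasible, and contiguous multi-division in which every agent receives at most two intervals.
\end{theorem}

One interval per agent is not enough when $m\ge2$. Indeed, if all agents have the same nonzero additive valuation, concentrated on the first layer, then everybody needs an interval of that layer, and somebody has to take a part of the second one.

This example also shows where the difficulty lies. We could place the layers end to end and divide the resulting cake into $n$ intervals without envy. But a piece might then run through a whole unwanted layer and overlap itself in time. Unwanted parts have to be spread over several agents, and which parts are unwanted depends on the division.

We proceed as follows. In Section~\ref{sec:heavy}, we identify parts of the cake that must be cut many times in any envy-free division whose pieces are mostly single intervals. If both halves of one layer are of this kind, the agents sharing that layer can absorb what is left of the others, and an ordinary degree argument applies. Otherwise, we cut the cake into cells and only allow pieces that lie within two compatible cells. The cells can be chosen so that $r=n-p$ agents have pairwise disjoint favorite pairs of cells. We reserve one piece inside each of these pairs. Such a piece is wanted by nobody when it is empty and by somebody when it is full, so it does not need to take part in any symmetry. The remaining $p$ pieces range over a cycle modulo $p$, constructed in Section~\ref{sec:tools}.

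We assume $n\ge\max\{1000\,m,n_0\}$ throughout the section.

\subsection{Preliminaries}\label{sec:prelim}

We need the following classical fact. It holds because the straight-line homotopy to the identity maps the boundary into itself, so that the map has degree one.

\begin{lemma}\label{lem:onto}
A continuous map from a polytope to itself that sends every facet into itself is surjective.
\end{lemma}

Let $\eta\ge0$ and let $(\calA_j)_{j\in I}$ be a finite list of pieces. An \emph{$\eta$-demand} for this list consists of a vector $d_i\in\Delta^I$ for each $i\in[n-1]$, such that
\[
d_{ij}>0\quad\Longrightarrow\quad v_i(\calA_j)\ge\max_{k\in I}v_i(\calA_k)-\eta .
\]
Its \emph{average} is $D=\frac1{n-1}\sum_id_i\in\Delta^I$. The demand is \emph{balanced} if all coordinates of $D$ are equal.

For $\eta>0$ and $u\in\mathbb R^I$, let $\best_\eta(u)\in\Delta^I$ be the vector whose $j$-th coordinate is proportional to $\max\{0,\,u_j-\max_ku_k+\eta\}$. The map $\best_\eta$ is continuous and commutes with permutations of $I$. The vectors $d_i=\best_\eta\big((v_i(\calA_j))_{j\in I}\big)$ form the \emph{standard} $\eta$-demand.

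For $\varepsilon>0$, a valuation is \emph{$\varepsilon$-increasing} if $v_i(\calL')-v_i(\calL)\ge\varepsilon\,(\len(\calL')-\len(\calL))$ whenever $\calL\subseteq\calL'$.

\begin{lemma}\label{lem:limit}
Theorem~\ref{thm:main} follows from this statement: if the valuations are continuous and $\varepsilon$-increasing for some $\varepsilon>0$, then for every small enough $\eta>0$ some simple multi-division has a balanced $3\eta$-demand.
\end{lemma}

\begin{proof}
Apply the statement to the valuations $v_i+\varepsilon\len$, with $\eta\le\varepsilon$. Join agent $i$ to piece $j$ when $d_{ij}>0$. Every piece receives a total demand of $\frac{n-1}n<1$, so a nonempty set of $k$ agents has more than $k$ neighbors. By Hall's theorem, for every $j^*$ the agents of $[n-1]$ can be matched to the pieces other than $j^*$. This defines $\pi_{j^*}$. Since the pieces have length at most $1$, the inequalities of the theorem hold up to an error $4\varepsilon$.

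Now let $\varepsilon$ tend to $0$. Along a subsequence, the bijections $\pi_{j^*}$ and the layers used by each piece are constant, while $\theta$ and the endpoints of all intervals converge. The limit is a simple multi-division, and by continuity it satisfies the inequalities exactly.
\end{proof}

From now on, the valuations are continuous and $\varepsilon$-increasing. The next lemma cuts the cake so that the favorites of the agents are evenly spread. Suppose that the cake is partitioned into intervals, called \emph{blocks}, and let $\calB$ be a nonempty family of $k$-element sets of blocks. Given a finer partition into intervals, call a set of $k$ of these intervals \emph{admissible} if it has one interval in each block of some member of $\calB$. A \emph{favorite} of agent $i$ is an admissible set whose union maximizes $v_i$ among all admissible sets.

\begin{lemma}\label{lem:spread}
Let $b$ be the number of blocks and let $R$ be a positive integer. There are a refinement of the blocks into at most $b+R-1$ intervals and, for each $i\in[n-1]$, a probability distribution on the favorites of $i$, with the following property. For each interval, the probabilities that the favorite contains it add up, over the agents, to at most $k(n-1)/R$.
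\end{lemma}

\begin{proof}
Place the blocks end to end. A point $y\in\Delta^{[R]}$ cuts the resulting segment into consecutive segments $J_1,\dots,J_R$ of lengths proportional to $y_1,\dots,y_R$. A \emph{candidate} is given by a member $\{B_1,\dots,B_k\}$ of $\calB$ and an index $h_a\in[R]$ for each $B_a$. It stands for the piece $\bigcup_a(B_a\cap J_{h_a})$, which depends continuously on $y$. Take the standard $\eta$-demand for the list of all candidates. Let $F_h(y)$ be the expected fraction of the indices $h_1,\dots,h_k$ that are equal to $h$, when the candidate is drawn according to the average demand. This defines a continuous map $F$ from $\Delta^{[R]}$ to itself.

Let $\delta$ be the smallest length of a block, and let $\eta<\varepsilon\delta/R$. If a part $B_a\cap J_{h_a}$ of a candidate has length zero, we can change $h_a$ so that this part gets length at least $\delta/R$. Such a candidate therefore receives no demand. Hence $y_h=0$ implies $F_h(y)=0$, and by Lemma~\ref{lem:onto} there is a $y$ with $F_h(y)=1/R$ for all $h$.

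Let $\eta$ tend to $0$ along a sequence for which $y$ and the demands converge. In the limit we have a $0$-demand, for which the expected fractions are still $1/R$. As before, it only uses candidates whose parts have positive length. The sets $B\cap J_h$ of positive length, with $B$ a block, form the required refinement.
\end{proof}

\subsection{Heavy parts of the cake}\label{sec:heavy}

Apply Lemma~\ref{lem:spread} with the layers as blocks, with $\calB$ the family of all singletons, and with $R=\lceil n/30\rceil$. We call the resulting intervals \emph{plots}. They will only serve as a benchmark, and our divisions need not respect them. The \emph{weight} of a plot is the sum of the probabilities that the agents give to it. There are at most $m+n/30$ plots, each has weight at most $30$, and the weights add up to $n-1$. The weight of a piece is the total weight of the plots that it contains. A piece is \emph{heavy} if its weight is at least $0.15\,n$.

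A plot is \emph{split} by a multi-division if it is not contained in a single piece. The next lemma says that if a heavy part of the cake is not cut often enough, then some set of pieces is in excessive demand.

\begin{lemma}\label{lem:crowd}
Assume that $6\eta<\varepsilon\len(Q)$ for every plot $Q$. Let $Z$ be heavy, and let $\calA$ be a multi-division such that
\begin{itemize}
\item at most $0.004\,n$ pieces consist of more than one interval, and
\item at most $0.0024\,n$ plots contained in $Z$ are split.
\end{itemize}
Then there is a set $\Lambda\subseteq[n]$ with $|\Lambda|\le0.073\,n$ such that the average $D$ of every $3\eta$-demand for $\calA$ satisfies $D(\Lambda)\ge0.078$.
\end{lemma}

\begin{proof}
Mark the midpoint and the right endpoint of every plot. Let $\Lambda$ be the set of indices of the pieces that consist of more than one interval or have a marked point in the interior of one of their intervals. Then
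\[
|\Lambda|\le0.004\,n+2(m+n/30)\le0.073\,n .
\]
A piece $\calA_j$ with $j\notin\Lambda$ lies in one half of a plot. Hence $v_i(\calA_j)<\max_Qv_i(Q)-3\eta$ for every $i\in[n-1]$, where $Q$ ranges over the plots.

The plots in $Z$ that are not split have total weight at least $0.15\,n-30\cdot0.0024\,n=0.078\,n$. So at least $0.078\,n$ agents have a favorite plot that is contained in a piece. Such an agent $i$ satisfies $\max_jv_i(\calA_j)\ge\max_Qv_i(Q)$, and thus her whole demand goes to $\Lambda$.
\end{proof}

Given $\theta$, a \emph{zone} is a heavy union of half-layers that are all early or all late.

\begin{lemma}\label{lem:dichotomy}
There is a time $\theta\in(0,1)$ for which one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{it:a} Both halves of some layer are heavy.
\item\label{it:b} Every set of half-layers that has a member in each zone contains two early half-layers, two late half-layers, and half-layers of three distinct layers.
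\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that some layer has weight at least $0.301\,n$, which is more than $0.3\,n+30$. Let $\theta$ be the first time at which its early half is heavy. That half has weight less than $0.15\,n+30$, and $\theta$ is an endpoint of a plot of the layer. So the late half is heavy too, and \ref{it:a} holds.

Otherwise, let $\theta$ be the first time at which the early half-layers have total weight at least $(n-1)/2$. The plots that end strictly before $\theta$ have total weight less than $(n-1)/2$, and at most $m$ other plots start before $\theta$. So each side of $\theta$ has weight at least $(n-1)/2-30m\ge0.469\,n$.

Consider a set of half-layers. If it has at most one early member, the other early half-layers have total weight at least $0.469\,n-0.301\,n=0.168\,n$, and they form a zone that the set misses. The same applies to late members. If all its members lie in two layers, the half-layers of the other layers have total weight at least $2\cdot0.168\,n$. Then either the early ones or the late ones form a zone that the set misses. This proves \ref{it:b}. In both cases $0<\theta<1$, since each side contains a plot.
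\end{proof}

\subsection{Tools from homological algebra}\label{sec:tools}

In this subsection, $p$ is an odd prime and chains have coefficients in $\F_p$. We regard a graph $G$ as a one-dimensional complex. In the application, a point of $G$ will describe a piece that lies in one cell or is spread over two, and a point of $G^p$ will describe $p$ pieces. The space $G^p$ is a union of \emph{cubes} $\gamma_1\times\dots\times\gamma_p$, whose \emph{factors} $\gamma_j$ are vertices or edges. The symmetric group $\calS_p$ acts by permuting the coordinates.

Let
\[
K(G)=\Sym\big(C_0(G)\big)\otimes{\textstyle\bigwedge}\big(C_1(G)\big)
\]
be the algebra of polynomials in commuting vertices and anticommuting oriented edges. The \emph{dimension} of a monomial is its number of edge factors. The rules $\partial v=0$ and $\partial[vw]=w-v$ extend to a graded derivation $\partial$ of $K(G)$. Let $K_p(G)$ be the subcomplex spanned by the monomials with exactly $p$ factors.

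Sending an oriented cube to the product of its factors identifies $K_p(G)$ with the quotient of $C_*(G^p)$ by the action of $\calS_p$. (A cube with a repeated edge is sent to its negative by a transposition, so it vanishes in the quotient.) In particular, an $\calS_p$-invariant cochain on an invariant subcomplex of $G^p$ defines a linear form on the span of the corresponding monomials.

For a simplicial complex or a simplex $\sigma$, we write $\sigma^{(1)}$ for its one-dimensional skeleton.

\begin{lemma}\label{lem:frobenius}
Let $\T$ be a finite simplicial complex of dimension at most $p$. There is a chain map $\psi\colon C_*(\T)\to K_p(\T^{(1)})$ such that $\psi(v)=v^p$ for every vertex $v$, and $\psi(\sigma)\in K_p(\sigma^{(1)})$ for every simplex $\sigma$.
\end{lemma}

\begin{proof}
For a simplex $\sigma$, let $U\subseteq C_0(\sigma)$ be the span of the differences of its vertices. Let $\widetilde K_p(\sigma)$ be the part with $p$ factors of the subalgebra $\Sym(U)\otimes\bigwedge(C_1(\sigma))$. It is a subcomplex of $K_p(\sigma^{(1)})$, and it contains $\widetilde K_p(\sigma')$ for every face $\sigma'$ of $\sigma$.

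We claim that $\widetilde K_p(\sigma)$ has no homology in dimensions less than $p$. The map $\partial\colon C_1(\sigma)\to U$ is onto. Write $C_1(\sigma)=U'\oplus W$, where $W$ is its kernel and $U'$ is mapped isomorphically onto $U$. The subalgebra is then the tensor product of $\Sym(U)\otimes\bigwedge(U')$ and $\bigwedge(W)$. The first factor is the Koszul complex of the variables of a polynomial ring, whose homology consists of the constants in every characteristic \cite[Chapter~17]{Eisenbud}. On the second factor $\partial$ vanishes. So the homology of $\widetilde K_p(\sigma)$ is $\bigwedge^p(W)$, which lies in dimension $p$. This proves the claim.

Set $\psi(v)=v^p$ and $\psi([vw])=(w-v)^{p-1}[vw]$. In characteristic $p$ we have
\[
\partial\psi([vw])=(w-v)^p=w^p-v^p=\psi(\partial[vw]) ,
\]
and $\psi([vw])$ belongs to $\widetilde K_p([vw])$. Let now $\sigma$ have dimension $k$ with $2\le k\le p$. Assume that $\psi$ is defined in lower dimensions, with $\psi(\sigma')\in\widetilde K_p(\sigma')$ for the facets $\sigma'$ of $\sigma$. Then $\psi(\partial\sigma)$ is a cycle of $\widetilde K_p(\sigma)$ of dimension $k-1<p$. By the claim, it is the boundary of an element of $\widetilde K_p(\sigma)$, which we take as $\psi(\sigma)$.
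\end{proof}

Let $\calC$ be a set with $N\ge2$ elements, and fix an orientation of $\Delta=\Delta^{\calC}$. The graph $G=\Delta^{(1)}$ is the complete graph on $\calC$. Define
\[
\beta\colon G^p\to\Delta,\qquad\beta(x_1,\dots,x_p)=\frac1p\sum_{j=1}^px_j .
\]
An interior point $\mu$ of $\Delta$ is \emph{generic} if it avoids all the sets $\beta(\sigma)$, with $\sigma$ a cube, that have dimension less than $N-1$. Generic points are dense. Given a generic $\mu$ and an oriented $(N-1)$-cube $\sigma$, let $\ind(\sigma)\in\{-1,0,1\}$ be the degree at $\mu$ of the affine map $\beta|_\sigma$. Since $\beta$ is $\calS_p$-invariant, $\ind$ is a linear form on the $(N-1)$-dimensional part of $K_p(G)$.

Suppose that some subsets of $\calC$ are designated as zones. A cube, or the corresponding monomial, is \emph{deficient} if some element of $\calC$ belongs to none of its factors, or if some zone meets at most $N-1$ of its $p$ factors. Faces of deficient cubes are deficient.

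\begin{lemma}\label{lem:cycle}
Let $\Gamma$ be a graph on $\calC$ in which every set of vertices that meets all zones induces a connected subgraph. Assume that $N\le p$, and let $\mu$ be generic with $\mu(Z)\ge N/p$ for every zone $Z$. Then there is an $\omega\in K_p(\Gamma)$ of dimension $N-1$ such that
\begin{itemize}
\item no monomial of $\omega$ is deficient,
\item every monomial of $\partial\omega$ is deficient, and
\item $\ind(\omega)=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a triangulation $\T$ of $\Delta$ so fine that any two points of a simplex differ by less than $1/N$ in each coordinate. Label every vertex $v$ of $\T$ with an index $c(v)\in\calC$ of a largest coordinate of $v$. For an edge $e=vw$ of $\T$, let $S(e)\subseteq\calC$ be the vertex set of the smallest face of $\Delta$ that contains $e$. Choose a path from $c(v)$ to $c(w)$ in the complete graph on $S(e)$, and choose it inside $\Gamma$ whenever $S(e)$ induces a connected subgraph of $\Gamma$. The labels and the paths define a chain map $C_*(\T^{(1)})\to C_*(G)$. It extends to an algebra homomorphism $\Theta\colon K(\T^{(1)})\to K(G)$ that commutes with $\partial$.

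Let $\psi$ be given by Lemma~\ref{lem:frobenius}, and let $[\Delta]$ be the sum of the coherently oriented $(N-1)$-simplices of $\T$. Set $\Omega=\Theta\psi([\Delta])$, and let $\omega$ be obtained from $\Omega$ by deleting the deficient monomials.

We first check that $\omega\in K_p(\Gamma)$. A monomial of $\omega$ occurs in $\Theta\psi(\sigma)$ for some simplex $\sigma$ of $\T$. It has $N-1$ edge factors and is not deficient, so every zone contains one of its vertex factors. These are labels $c(v)$ of vertices $v$ of $\sigma$. The coordinate $c(v)$ of $v$ is at least $1/N$, so this coordinate is positive on all of $\sigma$. Hence $S(e)$ meets all zones for every edge $e$ of $\sigma$, and all paths involved in $\Theta\psi(\sigma)$ lie in $\Gamma$.

For any simplex $\sigma$ of $\T$, the factors occurring in $\Theta\psi(\sigma)$ lie in the smallest face of $\Delta$ that contains $\sigma$. Thus every monomial of $\partial\Omega=\Theta\psi(\partial[\Delta])$ misses an element of $\calC$ and is deficient. The monomials of $\partial(\Omega-\omega)$ are deficient as well, and therefore so are those of $\partial\omega$.

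Finally, subdividing the cubes barycentrically and applying $\beta$ is an $\calS_p$-invariant operation. It induces a chain map $\beta_\#$ from $K_p(G)$ to the singular chains of $\Delta$. The chain map $\beta_\#\Theta\psi$ sends vertices to points, and sends each simplex of $\T$ into the smallest face of $\Delta$ that contains it. The inclusion of $\T$ has the same properties. By the acyclic carrier theorem, $\beta_\#(\Omega)$ represents the fundamental class of $(\Delta,\partial\Delta)$. Passing to $H_{N-1}(\Delta,\Delta\setminus\{\mu\})$, we get $\ind(\Omega)=1$. On a deficient cube, either a coordinate of $\beta$ vanishes, or $\beta$ gives mass at most $(N-1)/p$ to some zone. Its image thus misses $\mu$, and $\ind(\omega)=\ind(\Omega)=1$.
\end{proof}

\subsection{Encoding divisions via weighted points}\label{sec:encoding}

Both cases of Lemma~\ref{lem:dichotomy} use the same encoding. Let $\calC$ be a partition of the cake into intervals, called \emph{cells}, and let $\mu$ be an interior point of $\Delta^{\calC}$. Consider points $x_1,\dots,x_q\in\Delta^{\calC}$, where $q\le n$, and a vector $t\in\Delta^{[q]}$. Their \emph{load} is
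\[
L=\sum_{j=1}^qt_jx_j\in\Delta^{\calC}.
\]
Suppose that for each cell $c$ we are given a linear order on the indices $j$ with $x_{jc}>0$. We go through $c$ from left to right and give to these indices, in that order, consecutive intervals that make up the fractions
\begin{equation}\label{eq:share}
\frac{t_j\,x_{jc}}{\max\{L_c,\mu_c\}}
\end{equation}
of the cell. Piece $j$ is the union of the intervals given to $j$. For fixed orders, the pieces depend continuously on the $x_j$ and on $t$. If $L=\mu$, they cover the cake.

Some cell always satisfies $L_c\ge\mu_c$ and is entirely allocated. So some piece has length at least $\frac1n\min_c\len(c)$. We will take $\eta$ so small that Lemma~\ref{lem:crowd} applies and $3\eta<\frac\varepsilon n\min_c\len(c)$. Then
\begin{equation}\label{eq:hungry}
\text{an empty piece receives nothing in any $3\eta$-demand.}
\end{equation}
Neither the plots nor the cells will depend on $\eta$.

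\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $\theta$ as in Lemma~\ref{lem:dichotomy}. We treat the two cases in turn.

\begin{proposition}\label{prop:hub}
In case \ref{it:a} of Lemma~\ref{lem:dichotomy}, for every small enough $\eta>0$ some simple multi-division has a balanced $3\eta$-demand.
\end{proposition}

\begin{proof}
Let $H$ be a layer whose two halves are heavy. The cells are $H$ itself, the late halves $c_1,\dots,c_{m-1}$ of the other layers, and their early halves $c'_1,\dots,c'_{m-1}$. Let $\mu$ be the barycenter of $\Delta^{\calC}$.

Given $z\in\Delta^{\calC}$, cut $[0,n]$ into consecutive, possibly degenerate, segments
\[
I_1,\ S_1,\ \dots,\ I_{m-1},\ S_{m-1},\ S_0,\ S'_{m-1},\ I'_{m-1},\ \dots,\ S'_1,\ I'_1 .
\]
The segments $I_k$ and $I'_k$ represent $c_k$ and $c'_k$, and have lengths $nz_{c_k}$ and $nz_{c'_k}$. The other $2m-1$ segments represent $H$. For $k\ge1$, the segments $S_k$ and $S'_k$ have length $\ell=\min\{1,\,nz_H/(2m-1)\}$, and $S_0$ has length $nz_H-(2m-2)\ell$. For $j\in[n]$, let $x_{jc}(z)$ be the length of the part of $[j-1,j]$ that represents the cell $c$. Then $x_j(z)\in\Delta^{\calC}$ depends continuously on $z$.

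For $(z,t)\in\Delta^{\calC}\times\Delta^{[n]}$, form $n$ pieces by \eqref{eq:share}, using the increasing order of the indices in every cell. Let $D$ be the average of their standard $\eta$-demand. If $z_c=0$ then $L_c=0$, and if $t_j=0$ then $D_j=0$ by \eqref{eq:hungry}. By Lemma~\ref{lem:onto}, the map $(z,t)\mapsto(L,D)$ is surjective. So we can choose $(z,t)$ such that the pieces form a multi-division with a balanced demand. It remains to prove that this multi-division is simple.

Piece $j$ has at most one interval in each cell. It uses several cells only if $(j-1,j)$ contains an endpoint of some $I_k$ or $I'_k$, which happens for at most $4m\le0.004\,n$ indices. A balanced demand has $D(\Lambda)=|\Lambda|/n$ for all $\Lambda$, so the conclusion of Lemma~\ref{lem:crowd} fails. Hence each half of $H$ contains more than $0.0024\,n\ge2m$ split plots, and thus more than $2m$ cuts. It follows that $H$ is divided into more than $4m$ intervals, of which the first $2m$ lie in $[0,\theta]$ and the last $2m$ lie in $[\theta,1]$.

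A segment of length at most $1$ overlaps at most two of the segments $[j-1,j]$. If we had $\ell<1$, all $2m-1$ segments representing $H$ would have length $\ell$, and $H$ would be divided into at most $4m-2$ intervals. So $\ell=1$, and no piece uses two cells other than $H$.

Suppose that piece $j$ uses both $H$ and a late cell $c_k$. Then $[0,j]$ ends no later than $S_k$. Hence every $j'\le j$ that has an interval in $H$ is such that $[j'-1,j']$ overlaps one of $S_1,\dots,S_k$. There are at most $2m-2$ such indices, so the interval of $j$ in $H$ lies in $[0,\theta]$. Symmetrically, if a piece uses $H$ and an early cell $c'_k$, then its interval in $H$ lies in $[\theta,1]$. All pieces are therefore $\theta$-simple.
\end{proof}

\begin{proposition}\label{prop:nohub}
In case \ref{it:b} of Lemma~\ref{lem:dichotomy}, for every small enough $\eta>0$ some simple multi-division has a balanced $3\eta$-demand.
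\end{proposition}

\begin{proof}
Note that \ref{it:b} implies $m\ge3$. Schoenfeld \cite{Schoenfeld} proved that for every real $x\ge2010760$ there is a prime strictly between $x$ and $(1+1/16597)\,x$. Since $n\ge n_0$, we can write
\[
n=p+r,\qquad\text{with $p$ prime and } 1\le r\le n/16000 .
\]

\smallskip
\noindent\emph{Step 1. Cells and witnesses.}
Apply Lemma~\ref{lem:spread} with the $2m$ half-layers as blocks, with $R=5r$, and with $\calB$ the family of pairs made of an early and a late half-layer of distinct layers. Let $\calC$ be the resulting set of cells, let $N=|\calC|$, and let $\Gamma$ be the graph on $\calC$ whose edges are the admissible pairs. We have
\begin{equation}\label{eq:N}
N+r\le2m+6r\le0.0024\,n .
\end{equation}

There are distinct agents $i_1,\dots,i_r\in[n-1]$ and pairwise disjoint edges $e_1,\dots,e_r$ of $\Gamma$ such that $e_k$ is a favorite of $i_k$. Indeed, the distributions of Lemma~\ref{lem:spread} put a total mass of $n-1$ on the pairs (agent, favorite). When fewer than $r$ pairs have been chosen, the pairs that share an agent or a cell with one of them have mass at most
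\[
r+2r\cdot\frac{2(n-1)}{5r}<n-1 ,
\]
so one more can be chosen. We call $i_k$ the \emph{witness} of $e_k$.

We identify a zone with the set of cells that it contains. Let $S\subseteq\calC$ meet all zones. Let $A$ and $B$ be the sets of layers of its early cells and of its late cells, respectively. By \ref{it:b}, we have $|A|\ge2$, $|B|\ge2$, and $|A\cup B|\ge3$. So every cell of $S$ has a neighbor in $S$. If $|B|\ge3$ or $B\not\subseteq A$, any two early cells of $S$ have a common neighbor in $S$. Otherwise $|A|\ge3$, and the same holds for any two late cells. Thus $S$ induces a connected subgraph of $\Gamma$.

The weights of the half-layers add up to less than $n$. So there is a generic $\mu\in\Delta^{\calC}$ that gives every half-layer a mass larger than its weight divided by $n$. Then $\mu(Z)>0.15>N/p$ for every zone $Z$. Let $\omega\in K_p(\Gamma)$ be given by Lemma~\ref{lem:cycle}.

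\smallskip
\noindent\emph{Step 2. The configuration space.}
Let $\Y$ be the subcomplex of $\Gamma^p$ formed by the $(N-1)$-cubes that are not deficient, together with their faces. For a cube $\gamma_1\times\dots\times\gamma_p$ of $\Y$ and a cell $c$, let $J_c=\{j\colon c\in\gamma_j\}$. The vertex factors of an $(N-1)$-cube of $\Y$ meet all zones, so by \ref{it:b} they are not all equal. Hence $|J_c|<p$ for every cube of $\Y$ and every $c$.

An \emph{ordered cube} is a cube of $\Y$ together with a linear order on each set $J_c$. Its faces inherit orders by restriction. Gluing the ordered cubes along their ordered faces gives a regular cell complex $\X$. The group $\calS_p$ acts freely on $\X$: a permutation that fixes an ordered cube preserves each ordered set $J_c$, and these sets cover $[p]$.

There are $\prod_c|J_c|!$ ordered cubes above a cube $\sigma$ of $\Y$, and this number is invertible in $\F_p$. We can thus define $\tau(\sigma)$ as the average of these ordered cubes, each oriented like $\sigma$. All orderings of a face of $\sigma$ have the same number of extensions to $\sigma$. Therefore $\tau\colon C_*(\Y)\to C_*(\X)$ is an $\calS_p$-equivariant chain map.

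Let $P=\Delta^{[p]}\times[0,1]^r$, a polytope of dimension $n-1$. A point $(x,t,s)\in\X\times P$ encodes $n$ pieces as follows. For $k\in[r]$, piece $p+k$ consists of the initial fraction $s_k$ of each of the two cells of $e_k$. What remains of each cell is shared among the pieces $1,\dots,p$ according to \eqref{eq:share}, in the orders carried by $x$. The pieces depend continuously on $(x,t,s)$, and \eqref{eq:hungry} still holds, for the same reason as before. Each piece is $\theta$-simple and lies in the union of the two cells of some edge of $\Gamma$. When $L=\mu$, the pieces form a simple multi-division.

\smallskip
\noindent\emph{Step 3. The test map.}
Take the standard $\eta$-demand for these pieces, with one change: the witness $i_k$ adds $2\eta s_k$ to her value for piece $p+k$ before applying $\best_\eta$. This is a $3\eta$-demand. Let $D(x,t,s)\in\Delta^{[n]}$ be its average. We compare it with $D^0(t,s)\in\Delta^{[n]}$, defined by
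\[
D^0_j=t_j\Big(1-\frac2n\sum_{k=1}^rs_k\Big)\quad(j\in[p]),\qquad D^0_{p+k}=\frac{2s_k}n\quad(k\in[r]).
\]
For $\lambda\in[0,1]$, set
\[
\Phi_\lambda(x,t,s)=\Big(L-\mu,\ \ (1-\lambda)D^0+\lambda D-\big(\tfrac1n,\dots,\tfrac1n\big)\Big).
\]
This map takes its values in the vector space $V$ parallel to $\Delta^{\calC}\times\Delta^{[n]}$, which has dimension $N+n-2$. It is $\calS_p$-equivariant, where the group also permutes the coordinates of $t$ and the first $p$ coordinates of $\Delta^{[n]}$. A zero of $\Phi_1$ gives the multi-division that we want.

We claim that no $\Phi_\lambda$ vanishes on $\X\times\partial P$. If $t_j=0$, then $D_j=D^0_j=0$ by \eqref{eq:hungry}. If $s_k=0$, then likewise $D_{p+k}=D^0_{p+k}=0$. If $s_k=1$, then piece $p+k$ is the union of the two cells of $e_k$, so $i_k$ values it at least as much as any other piece. Because of the added term, her whole demand goes to it. Thus $D_{p+k}\ge\frac1{n-1}$ and $D^0_{p+k}=\frac2n$, and both exceed $\frac1n$.

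We also claim that $\Phi_\lambda(x,t,s)\ne0$ when $x$ lies above a deficient cube of $\Y$. We may assume that $L=\mu$. Then every cell belongs to a factor of the cube, so some zone $Z$ meets at most $N-1$ factors. Let $J\subseteq[p]$ be the set of their indices. Since $Z$ lies on one side of $\theta$, each piece has at most one interval in $Z$. So $Z$ is divided into at most $N-1+r$ intervals, and at most that many of its plots are split. The cube has at most $N-1$ edge factors, so at most $N-1+r$ pieces have two intervals. By \eqref{eq:N}, Lemma~\ref{lem:crowd} applies and gives a set $\Lambda$. The set $\Lambda'=\Lambda\cup J$ has at most $0.0754\,n$ elements, while
\[
D(\Lambda')\ge0.078\qquad\text{and}\qquad D^0(\Lambda')\ge\Big(1-\frac{2r}n\Big)\,t(J)\ge\Big(1-\frac{2r}n\Big)\,\mu(Z)\ge0.078 .
\]
No convex combination of $D$ and $D^0$ is therefore the uniform vector, which proves the claim.

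Finally, we describe the zeros of $\Phi_0$. Its second component depends only on $(t,s)$. It has a single zero, given by $t_j=1/p$ and $s_k=1/2$, and this zero is nondegenerate. For this $t$, the first component is $\beta(x)-\mu$. Since $\mu$ is generic, $\Phi_0$ has no zero over the cubes of dimension at most $N-2$. For an ordered $(N-1)$-cube $\sigma$, the degree of $\Phi_0$ on $\sigma\times P$ at the origin is $\pm\ind(\sigma)$. The sign does not depend on $\sigma$, and $\ind$ does not depend on the orders.

\smallskip
\noindent\emph{Step 4. Counting modulo $p$.}
Suppose that $\Phi_1$ has no zero. Let $P'=P\times[0,1]$, and view the homotopy as an equivariant map $\Phi\colon\X\times P'\to V$. The product of the $(N-3)$-skeleton of $\X$ with $P'$ has dimension $N+n-3<\dim V$. Since the action is free, an arbitrarily small equivariant perturbation of $\Phi$ has no zero on this product: take a generic equivariant piecewise linear approximation, as in \cite[Claim~3.6]{AKsegment}. We choose the perturbation so small that it changes none of the degrees of Step~3 and creates no zero on the compact sets where we know that there is none. We keep the name $\Phi$.

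For an oriented ordered $(N-2)$-cube $\rho$, the map $\Phi$ has now no zero on the boundary of $\rho\times P'$, which is a ball of dimension $\dim V$. Let $h(\rho)\in\F_p$ be the degree of $\Phi$ on this ball at the origin. A permutation multiplies the orientations of both $P'$ and $V$ by its sign, so $h$ is an $\calS_p$-invariant cochain on $\X$. By Step~3, it vanishes above deficient cubes.

For an ordered $(N-1)$-cube $\sigma$, the degrees of $\Phi$ on the facets of $\sigma\times P'$ add up to zero. There is no zero on $\sigma\times\partial P\times[0,1]$ or on $\sigma\times P\times\{1\}$. Hence $h(\partial\sigma)=\pm\ind(\sigma)$, with a sign that does not depend on $\sigma$. Averaging over the orders, we get
\[
(h\circ\tau)(\partial\sigma)=\pm\ind(\sigma)\qquad\text{for every $(N-1)$-cube $\sigma$ of $\Y$.}
\]
The cochain $h\circ\tau$ on $\Y$ is $\calS_p$-invariant. It thus defines a linear form on the span of the corresponding monomials, and this form vanishes on the deficient ones. The monomials of $\omega$ come from cubes of $\Y$, and those of $\partial\omega$ are deficient. We conclude that
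\[
0=(h\circ\tau)(\partial\omega)=\pm\ind(\omega)=\pm1
\]
in $\F_p$, a contradiction. So $\Phi_1$ has a zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dichotomy}, one of Propositions~\ref{prop:hub} and~\ref{prop:nohub} applies to any continuous $\varepsilon$-increasing valuations. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\section{Short pieces and indivisible goods}\label{sec:consequences}

An envy-free division of an ordinary cake into intervals may be forced to have a very long piece. For instance, if all agents have the same nonzero additive valuation, concentrated on $[0,\frac12]$, then one of them receives all of $[\frac12,1]$. When $n$ is a prime power, there are envy-free divisions into pieces of length exactly $1/n$, if a piece may have several intervals \cite{IM,JPZ,KRS}. For every large $n$, two intervals per agent suffice to keep all lengths below a constant multiple of $1/n$.

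\begin{proposition}\label{prop:short}
Consider a one-layered cake and $n\ge n_0$ agents with continuous monotone valuations. There is an envy-free division in which every agent receives at most two intervals, of total length at most $1001/n$.
\end{proposition}

\begin{proof}
Let $m=\lfloor n/1000\rfloor$, which is at least $n/1001$. As in \cite{IM}, cut the cake into $m$ intervals of equal length and use them as layers. In the multi-division given by Theorem~\ref{thm:main}, each piece is non-overlapping, so its length in the original cake is at most $1/m$.
\end{proof}

The second application is obtained by rounding, in the spirit of Bil\`o et al.\ \cite{Bilo}. Here each agent has a monotone valuation on the subsets of a finite set of goods. An allocation $(B_1,\dots,B_n)$ is \emph{envy-free up to four goods} if for all $i,j$ there is a set $F$ of at most four goods with $v_i(B_i)\ge v_i(B_j\setminus F)$.

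\begin{proposition}\label{prop:goods}
Consider $n\ge n_0$ agents with monotone valuations, and a set of goods partitioned into categories of size at most $n/1000$. There is an allocation of all the goods that is envy-free up to four goods and gives every agent at most one good of each category.
\end{proposition}

\begin{proof}
Let $m=\lfloor n/1000\rfloor$, and add worthless goods so that each category has exactly $m$ goods. Cut $[0,1]$ into one time slot per category, and identify the goods of a category with the $m$ copies of its slot. Given a piece $\calL$, draw a random set of goods independently: a good of which $\calL$ covers a fraction $f$ is drawn with probability $\max\{0,2f-1\}$. Let $\tilde v_i(\calL)$ be the expected value of this set for agent $i$. The valuations $\tilde v_i$ are continuous and monotone.

Let $\calA$ be a simple envy-free multi-division for them, where agent $i$ receives $\calA_i$. Give each good to the agent who holds the points immediately to the right of its midpoint, and let $B_i$ be the set of goods of agent $i$. By feasibility, $B_i$ has at most one good of each category. By contiguity, it contains every good of which $\calA_i$ covers more than half. The set $F_j$ of goods of $B_j$ that are not entirely covered by $\calA_j$ has at most four elements, one for each endpoint. Hence
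\[
v_i(B_i)\ge\tilde v_i(\calA_i)\ge\tilde v_i(\calA_j)\ge v_i(B_j\setminus F_j).\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:concluding}

Theorem~\ref{thm:main} shows that, for continuous monotone valuations, a counterexample to the question of Hosseini et al.\ can only have $O(m)$ agents. We end with what our approach leaves open.

\paragraph{Fewer agents.}
We have not tried to optimize the constants. The bound $n_0$ comes from the need for a prime close to $n$. The factor $1000$ cannot be brought below $2$ if each agent is to receive at most two intervals. Indeed, in the example that follows Theorem~\ref{thm:main}, every agent has an interval in the first layer, so each other layer needs at least two agents, and $n\ge2m-2$. When $n$ is close to $m$, most pieces may need several intervals, and Lemma~\ref{lem:crowd} gives no information. We do not know whether $n\ge(1+o(1))\,m$ agents with continuous monotone valuations always have an envy-free, feasible, and contiguous multi-division.

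\paragraph{Groups of agents.}
The theorem of \cite{IM} divides any number of agents into $q$ groups of almost equal size, for $q\ge m$ a prime power. Our proof uses that a single witness is enough to put a piece in excessive demand. For groups, one would need a fraction $1/q$ of the agents to have the same favorite edge of $\Gamma$, whereas $\Gamma$ has at least $m(m-1)$ edges. We do not know whether a number of groups linear in $m$ always suffices.

\paragraph{Computational complexity.}
Proposition~\ref{prop:hub} only needs the surjectivity of a map that preserves facets. Proposition~\ref{prop:nohub} counts zeros modulo a prime that depends on $n$, and it does not provide an efficient algorithm. It would be interesting to know whether Theorem~\ref{thm:main} can be derived from Sperner's lemma alone, and whether the corresponding approximate problem belongs to PPAD.

\begin{thebibliography}{99}

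\bibitem{AAK}
A.~Akopyan, S.~Avvakumov, and R.~Karasev.
Convex fair partitions into an arbitrary number of pieces.
arXiv:1804.03057.

\bibitem{Asada}
M.~Asada, F.~Frick, V.~Pisharody, M.~Polevy, D.~Stoner, L.~H. Tsang, and Z.~Wellner.
Fair division and generalizations of Sperner- and KKM-type results.
\emph{SIAM Journal on Discrete Mathematics}, 32(1):591--610, 2018.

\bibitem{AKdegree}
S.~Avvakumov and R.~Karasev.
Envy-free division using mapping degree.
\emph{Mathematika}, 67(1):36--53, 2021.

\bibitem{AKsegment}
S.~Avvakumov and R.~Karasev.
Equipartition of a segment.
arXiv:2009.09862.

\bibitem{Bilo}
V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker.
Almost envy-free allocations with connected bundles.
\emph{Games and Economic Behavior}, 131:197--221, 2022.

\bibitem{Cookson}
B.~Cookson, J.~de~Raaij, M.~Dupr\'e~la~Tour, and N.~Shah.
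Balanced fair division.
arXiv:2612.29275.

\bibitem{Eisenbud}
D.~Eisenbud.
\emph{Commutative Algebra with a View Toward Algebraic Geometry}.
Springer, 1995.

\bibitem{Gale}
D.~Gale.
Equilibrium in a discrete exchange economy with money.
\emph{International Journal of Game Theory}, 13(1):61--64, 1984.

\bibitem{HIS}
H.~Hosseini, A.~Igarashi, and A.~Searns.
Fair division of time: Multi-layered cake cutting.
In \emph{Proceedings of the 29th International Joint Conference on Artificial Intelligence (IJCAI)}, 2020. See also arXiv:2004.13397.

\bibitem{IM}
A.~Igarashi and F.~Meunier.
Envy-free division of multi-layered cakes.
arXiv:2106.02262.

\bibitem{JPZ}
D.~Joji\'c, G.~Panina, and R.~\v{Z}ivaljevi\'c.
Splitting necklaces, with constraints.
\emph{SIAM Journal on Discrete Mathematics}, 35(2):1268--1286, 2021.

\bibitem{Kaiser}
T.~Kaiser.
Transversals of $d$-intervals.
\emph{Discrete \& Computational Geometry}, 18(2):195--203, 1997.

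\bibitem{KRS}
Y.~Kawase, B.~Roy, and M.~A. Sanpui.
Exact cut complexity of equal-length proportional cake cutting.
arXiv:2610.19733.

\bibitem{MZ}
F.~Meunier and S.~Zerbib.
Envy-free cake division without assuming the players prefer nonempty pieces.
\emph{Israel Journal of Mathematics}, 234:907--925, 2019.

\bibitem{Munkres}
J.~R. Munkres.
\emph{Elements of Algebraic Topology}.
Addison-Wesley, 1984.

\bibitem{NSZ}
K.~Nyman, F.~E. Su, and S.~Zerbib.
Fair division with multiple pieces.
\emph{Discrete Applied Mathematics}, 283:115--122, 2020.

\bibitem{Sanpui}
M.~A. Sanpui.
Fair division of multi-layered cakes.
arXiv:2208.00726.

\bibitem{Schoenfeld}
L.~Schoenfeld.
Sharper bounds for the Chebyshev functions $\theta(x)$ and $\psi(x)$.~II.
\emph{Mathematics of Computation}, 30(134):337--360, 1976.

\bibitem{Stromquist}
W.~Stromquist.
How to cut a cake fairly.
\emph{The American Mathematical Monthly}, 87(8):640--644, 1980.

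\bibitem{Su}
F.~E. Su.
Rental harmony: Sperner's lemma in fair division.
\emph{The American Mathematical Monthly}, 106(10):930--942, 1999.

\bibitem{Volovikov}
A.~Yu. Volovikov.
On a topological generalization of the Tverberg theorem.
\emph{Mathematical Notes}, 59(3):324--326, 1996.

\bibitem{Woodall}
D.~R. Woodall.
Dividing a cake fairly.
\emph{Journal of Mathematical Analysis and Applications}, 78(1):233--247, 1980.

\end{thebibliography}

\end{document}
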